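\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Prob}{\operatorname{Prob}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Relaxation and the Yamada--Watanabe condition]{Relaxation of one-sided Lipschitz optimal control problems and the Yamada--Watanabe condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Admissible relaxation, maximal monotone map, Young measure, one-sided Lipschitz condition, modulus of continuity, relaxation gap.}
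\subjclass[2020]{Primary: 49J45. Secondary: 34A60, 49J21}

\begin{abstract}
We study finite-dimensional optimal control problems driven by a maximal monotone map, with a bounded, state-dependent control constraint. Relaxation by convexification and by Young measures is known to be admissible for Lipschitz data. We extend this theorem to a class of one-sided Lipschitz systems and determine the continuity that is needed. Suppose that the control enters through an injective affine map, and that the control sets are convex or consist of the extreme points of their convex hulls. Then both relaxations are admissible if the velocity set is one-sided Lipschitz and has a concave modulus of continuity $\omega$ with $\int_0^1\omega(s)^{-2}ds=\infty$. In particular, the H\"older exponent $1/2$ suffices. For every concave modulus for which this integral converges, we construct a problem in the same class with a relaxation gap.
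\end{abstract}

\maketitle

\section{Introduction}

Let $T=[0,b]$. The subject of this paper is the problem
\begin{equation}\label{P}
\left\{
\begin{array}{l}
\displaystyle J(x,u)=\int_0^bL(t,x(t),u(t))\,dt\rightarrow\inf=m,\\[2mm]
-x'(t)\in A(x(t))+f(t,x(t),u(t))\ \text{ for a.a. }t\in T,\\[1mm]
x(0)=x_0,\quad u(t)\in U(t,x(t))\ \text{ for a.a. }t\in T.
\end{array}
\right\}
\end{equation}
Here $A$ is a maximal monotone map on $\RR^N$ with arbitrary domain, so unilateral constraints are allowed. The control sets are compact and uniformly bounded, and they depend on the state. Since no convexity is imposed, \eqref{P} may have no solution, and one replaces it by a relaxed problem. Following Papageorgiou, R\u{a}dulescu \& Repov\v{s} \cite{PRR}, we call a relaxation ``admissible'' when
\begin{itemize}
\item[(a)] its states include those of \eqref{P};
\item[(b)] each of its states is a uniform limit of states of \eqref{P};
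\item[(c)] its infimum is attained and equals $m$.
\end{itemize}
The main results of \cite{PRR} (Theorems 3.8 and 4.1) say that convexification and the passage to Young measures are both admissible, provided that $f(t,x,u)=B(t,x)u$, that $B(t,\cdot)$ and $L(t,\cdot,\cdot)$ are locally Lipschitz, and that $U(t,\cdot)$ is Lipschitz. An example of Pli\'s \cite{Plis} shows that continuity alone is not enough.

For monotone dynamics, the natural substitute for Lipschitz continuity is the one-sided Lipschitz condition: given $x,y$ and $u\in U(t,x)$, some $v\in U(t,y)$ satisfies
\begin{equation}\label{OSL}
(y-x,f(t,x,u)-f(t,y,v))\leq\ell(t)|y-x|^2.
\end{equation}
This keeps the states close, but $v$ may be far from $u$, so it gives no bound on the cost. Adjoining the cost as an additional state variable does not help, because in general this destroys \eqref{OSL}.

We show that the missing information can be recovered from a modulus of continuity $\omega$ of the map $x\mapsto\conv f(t,x,U(t,x))$. The relevant condition is
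\begin{equation}\label{YW}
\int_0^1\frac{ds}{\omega(s)^2}=\infty,
\end{equation}
which is familiar from the uniqueness theorem of Yamada \& Watanabe \cite{YW} for stochastic differential equations. To describe the simplest case, let the data be of Carath\'eodory type with the usual bounds, let $f(t,x,\cdot)$ be affine and injective, and assume \eqref{OSL}. All moduli are concave.
\begin{itemize}
\item If the control sets are convex, or consist of the extreme points of their convex hulls (bang-bang constraints), then \eqref{YW} implies that both relaxations are admissible. If $L$ is concave in $u$, then \eqref{YW} implies that convexification is admissible for arbitrary compact control sets (Corollary \ref{cor}).
\item In each of these three classes, \eqref{YW} is the exact condition. Whenever it fails, there is an autonomous problem in $\RR^3$ with $A=0$, $\ell=0$ and a quadratic cost whose relaxed value is strictly less than $m$ (Theorem \ref{thsharp}). In the H\"older scale, the critical exponent is $1/2$.
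\item If neither the control sets nor the cost are restricted, a gap can occur for every modulus of $U(t,\cdot)$ which violates Osgood's condition $\int_0^1ds/\omega(s)=\infty$ (Proposition \ref{flat}).
\end{itemize}
The positive statements follow from Theorems \ref{thY} and \ref{thC}, which also contain the two theorems of \cite{PRR}. Theorem \ref{thY} allows $f$ to be nonlinear in $u$, and it gives in addition the continuity of the value with respect to $x_0$. The main new step is Proposition \ref{key}. It uses \eqref{OSL} in all directions near $y-x$ to find a velocity which obeys a slightly weaker one-sided bound and is also close to a prescribed velocity.

Relaxation of control problems with monotone operators has also been studied by Papageorgiou \& Papalini \cite{PP}, Papageorgiou, Vetro \& Vetro \cite{PVV} and, in infinite dimensions, Tolstonogov \cite{T1,T2}. Density of trajectories under one-sided conditions was proved by Donchev \cite{Don}, C\^arj\u{a}, Donchev \& Postolache \cite{CDP} and Bilal et al.\ \cite{Bil}. For recent existence and stability results, see Jourani \& Torres-Valdebenito \cite{JT} and Jourani, Narv\'aez \& Vilches \cite{JNV}. The closest earlier result with a velocity-dependent cost is the Bogolyubov-type theorem of Donchev, Farkhi \& Mordukhovich \cite{DFM} for inclusions in Hilbert spaces (see also Mordukhovich \& Tian \cite{MT}). It rests on the ``modified'' one-sided Lipschitz condition, which requires that the two velocities in \eqref{OSL} can be chosen close to each other. Our theorems apply to systems which violate this requirement (Remark \ref{notMOSL}), and Theorem \ref{thsharp} shows that it cannot be replaced by \eqref{OSL} and mere continuity. We know of no earlier appearance of the threshold \eqref{YW} in deterministic relaxation theory.

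\section{Mathematical background and hypotheses}

Throughout, $K=\{u\in\RR^k:|u|\leq M\}$ with $M>0$, and $h$ is the Hausdorff metric. For a compact set $C$, we write $\Prob(C)$ for the set of probability measures on $C$, with the narrow topology. The ``weak norm'' of an integrable function $g$ is $\|g\|_w=\max_{t\in T}|\int_0^tg\,ds|$. We shall use the following fact.
\begin{itemize}
\item[(W)] If $g_n\xrightarrow{w}0$ in $L^1(T,\RR^N)$, $|g_n|\leq\psi\in L^1(T)$, and $\{\phi_n\}$ is relatively compact in $C(T,\RR^N)$, then $\|(g_n,\phi_n)\|_w\to0$.
\end{itemize}
Indeed, along any subsequence for which $\phi_n$ converges, the primitives are equicontinuous and tend to zero pointwise.

Let $A$ be maximal monotone on $\RR^N$. For $\xi\in\overline{D(A)}$ and $g\in L^1(T,\RR^N)$, the problem $-x'\in A(x)+g$, $x(0)=\xi$, has a unique absolutely continuous solution $S(\xi,g)$ (Brezis \cite[Proposition 3.8]{Br}). If $x$ and $\tilde x$ are solutions with forcing terms $g$ and $\tilde g$, then
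\begin{equation}\label{mono}
(x-\tilde x,x'-\tilde x')\leq(x-\tilde x,\tilde g-g)\quad\text{a.e. on }T,
\end{equation}
and consequently
\begin{equation}\label{contr}
|x(t)-\tilde x(t)|\leq|x(s)-\tilde x(s)|+\int_s^t|g-\tilde g|\,d\tau\quad\text{for }s\leq t.
\end{equation}

\begin{prop}[See also \cite{Ba,PRR}]\label{sol}
If $\xi_n\to\xi$ in $\overline{D(A)}$ and $|g_n|\leq\psi\in L^1(T)$, then $\{S(\xi_n,g_n)\}$ is relatively compact in $C(T,\RR^N)$. If also $g_n\xrightarrow{w}g$ in $L^1(T,\RR^N)$, then $S(\xi_n,g_n)\to S(\xi,g)$ uniformly.
\end{prop}

\begin{proof}
By \eqref{contr}, the functions $x_n=S(\xi_n,g_n)$ take values in a compact set $C\subseteq\overline{D(A)}$, and
$$|x_n(t+s)-x_n(t)|\leq\max_{\zeta\in C}|S(\zeta,0)(s)-\zeta|+\int_t^{t+s}\psi\,d\tau.$$
The maximum tends to zero with $s$, because $S(\cdot,0)$ is nonexpansive. So the Arzel\`a--Ascoli theorem applies. For the second assertion, integrate \eqref{mono} and use (W).
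\end{proof}

A subset of $L^1(T,\RR^k)$ is ``decomposable'' if together with $u$ and $v$ it contains $\chi_Eu+\chi_{T\setminus E}v$ for every measurable $E\subseteq T$.

\begin{theorem}[Bressan \& Colombo \cite{BC}, Fryszkowski \cite{Fr}]\label{sel}
A lower semicontinuous multifunction from a separable metric space into the nonempty, closed, decomposable subsets of $L^1(T,\RR^k)$ has a continuous selection.
\end{theorem}

A function is ``Carath\'eodory'' if it is measurable in $t$ and continuous in the remaining variables. The measurable maximum theorem \cite[Theorem 18.19]{AB} states the following.
\begin{itemize}
\item[(M)] Let $\Sigma$ be a measurable multifunction on $T$ with nonempty compact values in a Euclidean space, and let $\varphi$ be Carath\'eodory. Then $t\mapsto\min_{\Sigma(t)}\varphi(t,\cdot)$ is measurable, and the sets of minimizers form a measurable compact-valued multifunction, which has a measurable selection.
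\end{itemize}

By an ``integrand'' we mean a Carath\'eodory function $\varphi$ on $T\times\RR^N\times K$ such that, for every $R>0$, $\sup\{|\varphi(t,x,u)|:|x|\leq R,\ u\in K\}$ is integrable on $T$. A ``Young measure'' is a measurable map $\lambda:T\to\Prob(K)$. We write $\lambda_n\to\lambda$ if
$$\int_0^b\!\!\int_K\varphi(t,u)\lambda_n(t)(du)\,dt\to\int_0^b\!\!\int_K\varphi(t,u)\lambda(t)(du)\,dt$$
for every integrand independent of $x$. The space $\mathcal Y$ of Young measures is compact and metrizable, and the measures $\delta_{u(\cdot)}$ given by measurable functions $u:T\to K$ are dense in it (Valadier \cite{Va}, Warga \cite[Chapter IV]{Wa}). We record three consequences.
\begin{itemize}
\item[(Y1)] If $x_n\to x$ uniformly, $\lambda_n\to\lambda$ and $\varphi$ is an integrand, then
$$\int_K\varphi(\cdot,x_n(\cdot),u)\lambda_n(\cdot)(du)\xrightarrow{w}\int_K\varphi(\cdot,x(\cdot),u)\lambda(\cdot)(du)\quad\text{in }L^1.$$
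\item[(Y2)] If $\delta_{u_n}\to\lambda$, $v_n:T\to K$ and $\|u_n-v_n\|_1\to0$, then $\delta_{v_n}\to\lambda$.
\item[(Y3)] If $\Sigma$ is a measurable multifunction with compact values in $K$ and $\lambda(t)(\Sigma(t))=1$ a.e., then $\delta_{u_n}\to\lambda$ for some measurable selections $u_n$ of $\Sigma$.
\end{itemize}
The first two follow from uniform continuity on compact sets and dominated convergence. For the third, take $\delta_{v_n}\to\lambda$. Then $\int_0^b\dist(v_n(t),\Sigma(t))\,dt\to0$. Choose a measurable nearest point $u_n(t)\in\Sigma(t)$ to $v_n(t)$ and apply (Y2).

A ``modulus'' is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ which vanishes at $0$ and nowhere else. Only its behaviour near $0$ will matter, so the bound $1$ is a normalization. A modulus is subadditive, and $\omega(s)/s$ is nonincreasing. We associate with $\omega$ the function
$$\theta(r)=\max\{q\geq0:q\leq\omega(rq)\},\qquad r\geq0.$$
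It is nondecreasing, and $\theta(r)=\omega(r\theta(r))\leq\omega(r)$. Considering separately the cases $q>\theta(r)$ and $q\leq\theta(r)$, we find
\begin{equation}\label{young}
\omega(rq)\leq q+\theta(r)\quad\text{for all }r,q\geq0.
\end{equation}
For example, if $\omega(s)=\min\{s^\alpha,1\}$ with $0<\alpha<1$, then $\theta(r)=r^{\alpha/(1-\alpha)}$ for $r\leq1$. Given a second modulus $\rho$, we put $\mu=\rho+\theta$ and consider the condition
\begin{equation}\label{I}
\int_0^1\frac{dr}{\mu(r)}=\infty.
\end{equation}

\begin{prop}\label{test}
Condition \eqref{I} holds in each of the following cases:
\begin{itemize}
\item[(a)] $\rho(r)=\min\{r,1\}$ and $\omega$ satisfies \eqref{YW};
\item[(b)] $\rho=\omega$ and $\int_0^1ds/\omega(s)=\infty$.
\end{itemize}
\end{prop}

\begin{proof}
Case (b) follows from $\theta\leq\omega$. In case (a), suppose that the integral in \eqref{I} is finite. Then $r/\mu(r)\leq\int_0^rds/\mu(s)\to0$ as $r\to0^+$. Hence $\theta(r)\geq r$ on some interval $(0,r_0]$, and $\int_0^{r_0}dr/\theta(r)<\infty$. Let $r_j=2^{-j}r_0$ and $s_j=r_j\theta(r_j)$. Then $s_j\downarrow0$ and $\omega(s_j)=s_j/r_j$, so $\omega(s)\geq s/r_j$ for $s\leq s_j$. It follows that
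$$\int_{s_{j+1}}^{s_j}\frac{ds}{\omega(s)^2}\leq\frac{r_j^2}{s_{j+1}}=\frac{4r_{j+1}}{\theta(r_{j+1})}\leq8\int_{r_{j+2}}^{r_{j+1}}\frac{dr}{\theta(r)}.$$
Summation over $j$ contradicts \eqref{YW}.
\end{proof}

The following five hypotheses on problem \eqref{P} are in force in the rest of the paper.

\smallskip
$H(A)$: $A:\RR^N\to2^{\RR^N}$ is maximal monotone.

\smallskip
$H(f)$: $f:T\times\RR^N\times K\to\RR^N$ is Carath\'eodory, and $|f(t,x,u)|\leq a(t)(1+|x|)$ with $a\in L^1(T)$.

\smallskip
$H(U)$: $U(t,x)\subseteq K$ is nonempty and compact, measurable in $t$ and $h$-continuous in $x$.

\smallskip
$H(L)$: $L:T\times\RR^N\times K\to\RR$ is an integrand.

\smallskip
$H_0$: $x_0\in\overline{D(A)}$.

\smallskip
Under $H(U)$, the function $\dist(u,U(t,x))$ is an integrand. In particular, $U(\cdot,x(\cdot))$ is measurable whenever $x(\cdot)$ is. We set
$$F(t,x)=f(t,x,U(t,x)),\qquad G(t,x)=\conv F(t,x).$$
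These sets are compact and $h$-continuous in $x$. The points of $G(t,x)$ are exactly the means $\int f(t,x,v)\nu(dv)$ with $\nu\in\Prob(U(t,x))$.

Two further hypotheses take the place of the Lipschitz conditions in \cite{PRR}. They refer to a fixed pair of moduli $\rho,\omega$.

\smallskip
$H_1$: Condition \eqref{I} holds. Moreover, for every $R>0$ there is a nonnegative $\ell_R\in L^1(T)$ such that, for a.a.\ $t\in T$, all $|x|,|y|\leq R$ and all $u\in U(t,x)$,
$$\min_{v\in U(t,y)}(y-x,f(t,x,u)-f(t,y,v))\leq\ell_R(t)|y-x|\rho(|y-x|).$$

\begin{definition}\label{def}
Fix $(t,x)$ and let $u\in U(t,x)$.
\begin{itemize}
\item[(i)] $u$ is ``calm'' if there are $c>0$ and points $v_y\in U(t,y)$, defined for $y$ near $x$, such that $v_y\to u$ as $y\to x$ and
$$(y-x,f(t,x,u)-f(t,y,v_y))\leq c|y-x|\rho(|y-x|).$$
\item[(ii)] $u$ is ``liftable'' if for every $\delta>0$ there is $\sigma>0$ with the following property. Whenever $|y-x|\leq\sigma$, $w\in G(t,y)$ and $|w-f(t,x,u)|\leq\sigma$, some $\nu\in\Prob(U(t,y))$ satisfies
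$$\int f(t,y,v)\nu(dv)=w,\qquad\int|v-u|\nu(dv)\leq\delta.$$
\item[(iii)] $G(t,\cdot)$ is ``$\omega$-continuous near $x$'' if there is $c>0$ such that $h(G(t,y),G(t,z))\leq c\,\omega(|y-z|)$ for all $y,z$ in a neighbourhood of $x$.
\item[(iv)] $u$ is ``regular at $(t,x)$'' if it is calm, or if it is liftable and $G(t,\cdot)$ is $\omega$-continuous near $x$.
\end{itemize}
The constants and neighbourhoods may depend on $(t,x,u)$ in an arbitrary way.
\end{definition}

$H_2$: For a.a.\ $t\in T$ and all $x\in\RR^N$, every $u\in U(t,x)$ is regular at $(t,x)$.

\begin{remark}\label{contains}
The hypotheses of \cite{PRR} imply ours. There $f(t,x,u)=B(t,x)u$, where $B(t,\cdot)$ has integrable bounds and Lipschitz constants on balls, and $U(t,\cdot)$ has an essentially bounded Lipschitz constant. If $v_y$ is a point of $U(t,y)$ nearest to $u$, then $|f(t,x,u)-f(t,y,v_y)|\leq c_R(t)|x-y|$ for $|x|,|y|\leq R$, with $c_R\in L^1(T)$. So $H_1$ holds with $\rho(r)=\omega(r)=\min\{r,1\}$, and every control is calm. By Proposition \ref{test}(b), the same argument works for any Osgood modulus. When the control is the velocity, the modified one-sided Lipschitz condition of \cite{DFM} also makes every control calm. The new alternative in (iv) is the second one.
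\end{remark}

Liftability involves no rate, and it can often be read off from the geometry of the velocity set.

\begin{prop}\label{lift}
Let $u\in U(t,x)$ and $w_0=f(t,x,u)$. Then $u$ is liftable in each of the following cases:
\begin{itemize}
\item[(a)] $w_0$ is an interior point of $G(t,x)$;
\item[(b)] $f(t,x,\cdot)$ is injective on $U(t,x)$ and $w_0$ is an extreme point of $G(t,x)$;
\item[(c)] $f(t,x,\cdot)$ is injective on $U(t,x)$ and $F(t,y)$ is convex for all $y$ near $x$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Comparing support functions, we see that a fixed ball $D$ centred at $w_0$ lies in $G(t,y)$ for all $y$ near $x$. Let $v_y$ be a point of $U(t,y)$ nearest to $u$, and let $w_y=f(t,y,v_y)$. Fix $\tau\in(0,1)$ with $4M\tau\leq\delta$. If $\sigma$ is small and $y,w$ are as in Definition \ref{def}(ii), then $|v_y-u|\leq\delta/2$ and $w'=w_y+(w-w_y)/\tau\in D$. Choose $\nu'\in\Prob(U(t,y))$ with $\int f(t,y,v)\nu'(dv)=w'$. Then $\nu=(1-\tau)\delta_{v_y}+\tau\nu'$ has the required properties.

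(b) and (c). If $u$ is not liftable, there are $\delta>0$, $y_n\to x$ and $w_n\in G(t,y_n)$ with $w_n\to w_0$ for which no suitable measure exists. Choose $\nu_n\in\Prob(U(t,y_n))$ with $\int f(t,y_n,v)\nu_n(dv)=w_n$, taking Dirac measures in case (c). A subsequence converges narrowly to some $\nu\in\Prob(U(t,x))$ with $\int f(t,x,v)\nu(dv)=w_0$. We have $f(t,x,v)=w_0$ for $\nu$-a.a.\ $v$. In case (b) this is because $w_0$ is extreme, and in case (c) because $\nu$ is a Dirac measure. By injectivity $\nu=\delta_u$. So $\int|v-u|\nu_n(dv)\to0$ along the subsequence, a contradiction.
\end{proof}

For $\xi\in\overline{D(A)}$, let $P(\xi)$ be the set of state-control pairs of \eqref{P} with $x(0)=\xi$. Let $\hat P(\xi)$ be the set of pairs $(x,\lambda)\in C(T,\RR^N)\times\mathcal Y$ such that
$$x=S\Big(\xi,\int_Kf(\cdot,x(\cdot),u)\lambda(\cdot)(du)\Big),\qquad\lambda(t)\big(U(t,x(t))\big)=1\ \text{ for a.a. }t\in T.$$
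The map $(x,u)\mapsto(x,\delta_u)$ embeds $P(\xi)$ in $\hat P(\xi)$.

\section{Relaxation by Young measures}

The relaxed problem of this section is
\begin{equation}\label{PY}
\hat J_r(x,\lambda)=\int_0^b\!\!\int_KL(t,x(t),u)\lambda(t)(du)\,dt\rightarrow\inf=\hat m_r,\qquad(x,\lambda)\in\hat P(x_0).
\end{equation}
Clearly $\hat m_r\leq m$. The first two propositions need only the five standing hypotheses. The first one adapts the selection and fixed point argument of \cite[Proposition 3.1]{PRR}.

\begin{prop}\label{feedback}
If $\Phi:T\times\RR^N\times K\to\RR$ is Carath\'eodory, $\xi\in\overline{D(A)}$ and $\varepsilon>0$, then there is $(x,u)\in P(\xi)$ such that
$$\Phi(t,x(t),u(t))\leq\min_{v\in U(t,x(t))}\Phi(t,x(t),v)+\varepsilon\quad\text{for a.a. }t\in T.$$
In particular, $P(\xi)\neq\emptyset$.
\end{prop}

\begin{proof}
The function $(t,y)\mapsto\min_{U(t,y)}\Phi(t,y,\cdot)$ is Carath\'eodory. After subtracting it from $\Phi$, we may assume that it vanishes. For $y\in C(T,\RR^N)$, let $\mathcal N(y)$ be the set of measurable selections $v$ of $U(\cdot,y(\cdot))$ such that $\Phi(t,y(t),v(t))<\varepsilon$ a.e. This set is decomposable, and it is nonempty by (M).

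We check that $\mathcal N$ is lower semicontinuous. Let $y_n\to y$ and $v\in\mathcal N(y)$. Choose $\tilde v_n\in\mathcal N(y_n)$ and a measurable nearest point $v_n(t)\in U(t,y_n(t))$ to $v(t)$. Put $E_n=\{t:\Phi(t,y_n(t),v_n(t))<\varepsilon\}$. For a.a.\ $t$ we have $v_n(t)\to v(t)$, and hence $t\in E_n$ for all large $n$. Thus the functions $\chi_{E_n}v_n+\chi_{T\setminus E_n}\tilde v_n\in\mathcal N(y_n)$ converge to $v$ a.e.\ and in $L^1(T,\RR^k)$.

By Theorem \ref{sel}, the multifunction $y\mapsto\overline{\mathcal N(y)}$ has a continuous selection $y\mapsto u_y$. Almost everywhere, $u_y(t)\in U(t,y(t))$ and $\Phi(t,y(t),u_y(t))\leq\varepsilon$. The map
$$Q(y)=S\big(\xi,f(\cdot,y(\cdot),u_y(\cdot))\big)$$
is continuous, by \eqref{contr} and dominated convergence. Let $c=\|S(\xi,0)\|_\infty$ and $\beta(t)=(1+c)\exp(\int_0^ta\,ds)-1$, so that $\beta(t)=c+\int_0^ta(1+\beta)\,ds$. By \eqref{contr}, $Q$ maps the closed convex set $\{y:|y|\leq\beta\text{ on }T\}$ into itself. The image is relatively compact by Proposition \ref{sol}. Schauder's theorem gives a fixed point $x$, and $(x,u_x)$ is the desired pair.
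\end{proof}

\begin{prop}\label{compact}
If $\xi_n\to\xi$ in $\overline{D(A)}$ and $(x_n,\lambda_n)\in\hat P(\xi_n)$, then a subsequence converges in $C(T,\RR^N)\times\mathcal Y$ to some $(x,\lambda)\in\hat P(\xi)$, and along it $\hat J_r(x_n,\lambda_n)\to\hat J_r(x,\lambda)$. In particular, \eqref{PY} has a solution.
\end{prop}

\begin{proof}
By \eqref{contr} and Gronwall's inequality, $\{x_n\}$ is uniformly bounded. So the forcing terms have a common integrable bound. By Proposition \ref{sol} and the compactness of $\mathcal Y$, we may assume that $x_n\to x$ and $\lambda_n\to\lambda$. Now apply (Y1) to $f$, to $\dist(u,U(t,x))$ and to $L$. The first application, together with Proposition \ref{sol}, gives the state equation. The second gives the control constraint, and the third gives the convergence of the costs.
\end{proof}

The next result explains the role of $\theta$, and hence of \eqref{YW}.

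\begin{prop}\label{key}
Let $G$ be a multifunction with nonempty, compact, convex values in $\RR^N$, defined near $x\in\RR^N$, and let $w_0\in G(x)$. Suppose that, for some $c>0$ and all $y,z$ near $x$,
\begin{gather}
\min_{w\in G(z)}(z-x,w_0-w)\leq c|z-x|\rho(|z-x|),\label{k1}\\
h(G(y),G(z))\leq c\,\omega(|y-z|).\label{k2}
\end{gather}
Let $\sigma>0$. If $r=|y-x|$ is small enough, then there is $w\in G(y)$ such that
$$|w-w_0|\leq2\sigma,\qquad(y-x,w_0-w)\leq r\big[4c\rho(r)+2c\,\theta(2cr/\sigma)\big].$$
\end{prop}

\begin{proof}
For $r=0$ take $w=w_0$. Let $r>0$, put $e=(y-x)/r$, and denote the expression in brackets by $\beta$. We take $r$ so small that $2c\,\omega(r)\leq\sigma$, that $\beta\leq\sigma$, and that \eqref{k1}, \eqref{k2} hold on the closed ball of radius $2r$ about $x$. It is enough to show that $w_0-G(y)$ meets the cylinder
$$Z=\{se+q:\ -\sigma\leq s\leq\beta,\ q\perp e,\ |q|\leq\sigma\}.$$
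Both sets are compact and convex. By the separation theorem, they meet provided that, for every $p=\alpha e+q$ with $\alpha\in\RR$ and $q\perp e$,
\begin{equation}\label{sep}
\min_{w\in G(y)}(p,w_0-w)\leq\max_{\zeta\in Z}(p,\zeta)=\beta\alpha^++\sigma\alpha^-+\sigma|q|.
\end{equation}

Suppose first that $\alpha\leq|q|$. Then $|p|\leq\alpha^-+2|q|$. By \eqref{k2}, the left-hand side of \eqref{sep} is at most $c\,\omega(r)|p|\leq\sigma\alpha^-+\sigma|q|$.

Suppose now that $\alpha>|q|$. By homogeneity we may take $\alpha=1$, and then $|p|\leq2$. We apply \eqref{k1} at the auxiliary point $z=x+rp=y+rq$ and divide by $r$. This gives
$$\min_{w\in G(z)}(p,w_0-w)\leq2c\rho(2r)\leq4c\rho(r).$$
Passing from $G(z)$ to $G(y)$ by means of \eqref{k2}, we get
$$\min_{w\in G(y)}(p,w_0-w)\leq4c\rho(r)+2c\,\omega(r|q|).$$
Finally, by \eqref{young},
$$2c\,\omega(r|q|)=2c\,\omega\Big(\frac{2cr}{\sigma}\cdot\frac{\sigma|q|}{2c}\Big)\leq\sigma|q|+2c\,\theta(2cr/\sigma).$$
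Hence \eqref{sep} holds in this case too.
\end{proof}

\begin{prop}\label{track}
If $H_1$ holds, then the following is true for a.a.\ $t\in T$. Let $u$ be regular at $(t,x)$ and let $\delta>0$. Then there is $C\geq1$ such that, whenever $r=|y-x|\leq1/C$, some $\nu\in\Prob(U(t,y))$ satisfies
$$\int|v-u|\nu(dv)\leq\delta,\qquad\int(y-x,f(t,x,u)-f(t,y,v))\nu(dv)\leq Cr\mu(Cr).$$
\end{prop}

\begin{proof}
If $u$ is calm, take $\nu=\delta_{v_y}$ for $y\neq x$ and $\nu=\delta_u$ for $y=x$. Otherwise, let $\sigma$ correspond to $\delta$ as in Definition \ref{def}(ii). Proposition \ref{key} applies to $G(t,\cdot)$ and $w_0=f(t,x,u)$, with $\sigma/2$ in place of $\sigma$. For $C$ large and $r\leq1/C\leq\sigma$, it gives $w\in G(t,y)$ with $|w-w_0|\leq\sigma$ and $(y-x,w_0-w)\leq Cr\mu(Cr)$. The measure which Definition \ref{def}(ii) assigns to $w$ has both properties.
\end{proof}

We now turn to the approximation of relaxed pairs. As in \cite{PRR}, we start from controls which satisfy the constraint along the relaxed state, and then correct them. The correction is a penalized form of the extremal shift of Krasovskii \& Subbotin \cite{KS}. Its Lyapunov functions are modelled on the cut-off functions of \cite{YW}.

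\begin{prop}\label{approx}
Assume $H_1$. Let $(\bar x,\lambda)\in\hat P(x_0)$, and suppose that for a.a.\ $t\in T$, $\lambda(t)$-almost every $u$ is regular at $(t,\bar x(t))$. If $\xi_n\to x_0$ in $\overline{D(A)}$, then there are $(x_n,u_n)\in P(\xi_n)$ such that
$$x_n\to\bar x\ \text{ in }C(T,\RR^N),\qquad\delta_{u_n}\to\lambda\ \text{ in }\mathcal Y.$$
\end{prop}

\begin{proof}
Let $j\in\NN$. The function $r\mapsto1/(j\mu(jr))$ is nonincreasing on $(0,1/j)$, and its integral there is infinite by \eqref{I}. Hence there is a continuous function $p_j$, with compact support in $(0,1/j)$, such that
\begin{equation}\label{pj}
0\leq p_j(r)\leq\frac1{j\mu(jr)}\quad(r>0),\qquad\int_0^{1/j}p_j(r)\,dr=1.
\end{equation}
Put $V_j(e)=\int_0^{|e|}p_j(r)\,dr$ for $e\in\RR^N$. This nonnegative $C^1$ function vanishes near $0$ and equals $1$ for $|e|\geq1/j$. Its gradient at $e$ is a nonnegative multiple of $e$, of length $p_j(|e|)$. Define
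\begin{gather*}
\Phi_j(t,y,u,v)=\big(\nabla V_j(y-\bar x(t)),f(t,\bar x(t),u)-f(t,y,v)\big)+|v-u|,\\
\Delta_j(t,u)=\max_{|y-\bar x(t)|\leq1/j}\ \min_{v\in U(t,y)}\Phi_j(t,y,u,v).
\end{gather*}
The inner minimum is a Carath\'eodory function of $(t,y,u)$. So $\Delta_j$ is Carath\'eodory on $T\times K$, and by $H(f)$ it is an integrand. The choice $y=\bar x(t)$ shows that $\Delta_j\geq0$.

\begin{claim}\label{c1}
$d_j:=\int_0^b\int_K\Delta_j(t,u)\lambda(t)(du)\,dt\to0$ as $j\to\infty$.
\end{claim}

Let $R=\|\bar x\|_\infty+1$. Since $p_j\rho\leq1$, hypothesis $H_1$ gives
\begin{equation}\label{dom}
\Delta_j(t,u)\leq\ell_R(t)+2M\quad\text{for a.a. }t\in T\text{ and all }u\in U(t,\bar x(t)).
\end{equation}
Let $u$ be regular at $(t,\bar x(t))$, let $\delta>0$, and take $C$ from Proposition \ref{track}. Suppose that $j\geq C$ and $0<r=|y-\bar x(t)|\leq1/j$. With the measure $\nu$ of that proposition, \eqref{pj} yields
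$$\min_{v\in U(t,y)}\Phi_j(t,y,u,v)\leq\int\Phi_j(t,y,u,v)\nu(dv)\leq Cp_j(r)\mu(Cr)+\delta\leq\frac Cj+\delta.$$
For $r=0$ the minimum is zero. As $\delta$ is arbitrary, $\Delta_j(t,u)\to0$. Claim \ref{c1} now follows from \eqref{dom} by dominated convergence.

\smallskip
By (Y3), there are measurable selections $\bar u_n$ of $U(\cdot,\bar x(\cdot))$ with $\delta_{\bar u_n}\to\lambda$. Set $\eta_j=d_j+2b/j$.

\begin{claim}\label{c2}
If $\eta_j<1$, then for every sufficiently large $n$ there is $(x_n,u_n)\in P(\xi_n)$ with $\|x_n-\bar x\|_\infty\leq1/j$ and $\|u_n-\bar u_n\|_1\leq\eta_j$.
\end{claim}

Keep $j$ fixed. Apply Proposition \ref{feedback} to the function $(t,y,v)\mapsto\Phi_j(t,y,\bar u_n(t),v)$, with $\varepsilon=1/j$, to obtain $(x_n,u_n)\in P(\xi_n)$. Write
$$e_n=x_n-\bar x,\qquad\bar g(t)=\int_Kf(t,\bar x(t),u)\lambda(t)(du),\qquad\bar g_n(t)=f(t,\bar x(t),\bar u_n(t)).$$
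For large $n$ we have $V_j(e_n(0))=0$. Let $[0,\tau_n]\subseteq T$ be the largest interval starting at $0$ on which $|e_n|\leq1/j$. Since $\nabla V_j(e_n)$ is a nonnegative multiple of $e_n$, inequality \eqref{mono} shows that, a.e.\ on this interval,
\begin{align*}
\frac d{dt}V_j(e_n)+|u_n-\bar u_n|
&\leq\big(\nabla V_j(e_n),\bar g-f(t,x_n,u_n)\big)+|u_n-\bar u_n|\\
&=\big(\nabla V_j(e_n),\bar g-\bar g_n\big)+\Phi_j(t,x_n,\bar u_n,u_n)\\
&\leq\big(\nabla V_j(e_n),\bar g-\bar g_n\big)+\Delta_j(t,\bar u_n)+\frac1j.
\end{align*}
Integration gives
\begin{equation}\label{est}
V_j(e_n(\tau_n))+\int_0^{\tau_n}|u_n-\bar u_n|\,dt\leq\big\|(\nabla V_j(e_n),\bar g-\bar g_n)\big\|_w+\int_0^b\Delta_j(t,\bar u_n)\,dt+\frac bj.
\end{equation}
By Proposition \ref{compact}, $\{x_n\}$ is relatively compact in $C(T,\RR^N)$, and hence so is $\{\nabla V_j(e_n)\}$. By (Y1), $\bar g_n\xrightarrow{w}\bar g$. So (W) shows that the first term on the right of \eqref{est} tends to zero. The second tends to $d_j$. Thus, for large $n$, the right-hand side is at most $\eta_j<1$. If we had $\tau_n<b$, then $|e_n(\tau_n)|=1/j$ and $V_j(e_n(\tau_n))=1$, which is impossible. Hence $\tau_n=b$, and \eqref{est} proves Claim \ref{c2}.

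\smallskip
By Claim \ref{c1}, $\eta_j\to0$. For all large $j$, choose strictly increasing integers $n_j$ such that Claim \ref{c2} applies to $n\geq n_j$. For $n_j\leq n<n_{j+1}$ use the pair which it provides at level $j$, and for the finitely many remaining $n$ use any pair in $P(\xi_n)$. Then $x_n\to\bar x$ uniformly and $\|u_n-\bar u_n\|_1\to0$. By (Y2), $\delta_{u_n}\to\lambda$.
\end{proof}

\begin{theorem}\label{thY}
If hypotheses $H(A)$, $H(f)$, $H(U)$, $H(L)$, $H_0$, $H_1$, $H_2$ hold, then the relaxation \eqref{PY} is admissible. More precisely:
\begin{itemize}
\item[(a)] problem \eqref{PY} has a solution, and $\hat m_r=m$;
\item[(b)] for every $(x,\lambda)\in\hat P(x_0)$ and every sequence $\xi_n\to x_0$ in $\overline{D(A)}$, there are $(x_n,u_n)\in P(\xi_n)$ such that
$$x_n\to x\ \text{ in }C(T,\RR^N),\qquad\delta_{u_n}\to\lambda\ \text{ in }\mathcal Y,\qquad J(x_n,u_n)\to\hat J_r(x,\lambda);$$
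\item[(c)] the value $m$ is a continuous function of $x_0\in\overline{D(A)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from Proposition \ref{approx} and (Y1). Proposition \ref{compact} provides a solution of \eqref{PY}. Applying (b) to it with $\xi_n=x_0$, we get $m\leq\hat m_r$, which proves (a). Applying (b) to the same solution with arbitrary $\xi_n\to x_0$, we see that the value is upper semicontinuous. It is lower semicontinuous by (a) and Proposition \ref{compact}.
\end{proof}

\section{Relaxation by convexification}

In this section $f(t,x,\cdot)$ is affine. Let $P_c$ be the set of state-control pairs of \eqref{P} with $U$ replaced by $\conv U$. Let $\hat L(t,x,\cdot)$ equal $L(t,x,\cdot)$ on $U(t,x)$ and $+\infty$ elsewhere, and let $\hat L^{**}$ be its second conjugate in $u$. The convexified problem is
\begin{equation}\label{PC}
J_r(x,u)=\int_0^b\hat L^{**}(t,x(t),u(t))\,dt\rightarrow\inf=m_r,\qquad(x,u)\in P_c.
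\end{equation}
The graph of $L(t,x,\cdot)$ over $U(t,x)$ is compact, so the convex hull of the epigraph of $\hat L(t,x,\cdot)$ is closed. Therefore, for $u\in\conv U(t,x)$,
\begin{equation}\label{env}
\hat L^{**}(t,x,u)=\min\Big\{\int L(t,x,v)\nu(dv):\ \nu\in\Prob(U(t,x)),\ \int v\,\nu(dv)=u\Big\}.
\end{equation}

\begin{prop}\label{repr}
If $(x,u)\in P_c$, then there is $\lambda\in\mathcal Y$ such that $(x,\lambda)\in\hat P(x_0)$ and, for a.a.\ $t\in T$,
$$\int v\,\lambda(t)(dv)=u(t),\qquad\int L(t,x(t),v)\lambda(t)(dv)=\hat L^{**}(t,x(t),u(t)).$$
If $L$ is concave in the control, then $\lambda(t)$ can be taken concentrated on the extreme points of $\conv U(t,x(t))$.
\end{prop}

\begin{proof}
Consider the tuples $(\alpha_i,v_i)_{i=1}^{k+3}$ with $\alpha_i\geq0$, $\sum\alpha_i=1$ and $v_i\in U(t,x(t))$. Using (M), minimize successively
$$\Big|\sum\alpha_iv_i-u(t)\Big|,\qquad\sum\alpha_iL(t,x(t),v_i),\qquad-\sum\alpha_i|v_i|^2,$$
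each over the minimizers of the preceding step. Select a final minimizer measurably and set $\lambda(t)=\sum\alpha_i(t)\delta_{v_i(t)}$. By Carath\'eodory's theorem in $\RR^{k+2}$, every probability measure on $U(t,x(t))$ gives the same integrals to $v$, $L(t,x(t),v)$ and $|v|^2$ as some measure with at most $k+3$ atoms in that set. So the two identities follow from \eqref{env}. Since $f$ is affine in the control, $(x,\lambda)\in\hat P(x_0)$.

Let $L$ be concave in the control, and suppose that an atom of $\lambda(t)$ is not extreme. Write it as a convex combination of extreme points, which belong to $U(t,x(t))$, and distribute its mass accordingly. The mean is unchanged, the integral of $L$ does not increase, and the integral of $|v|^2$ strictly increases. This contradicts the choice of $\lambda(t)$.
\end{proof}

For concave costs, we may therefore use the following alternative to $H_2$.

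\smallskip
$H_2'$: For a.a.\ $t\in T$ and all $x\in\RR^N$, the function $L(t,x,\cdot)$ is concave and every extreme point of $\conv U(t,x)$ is regular at $(t,x)$.

\begin{theorem}\label{thC}
Let $f$ be affine in the control. If hypotheses $H(A)$, $H(f)$, $H(U)$, $H(L)$, $H_0$, $H_1$ hold, together with $H_2$ or $H_2'$, then the relaxation \eqref{PC} is admissible. More precisely:
\begin{itemize}
\item[(a)] problem \eqref{PC} has a solution, and $m_r=\hat m_r=m$;
\item[(b)] for every $(x,u)\in P_c$ there are $(x_n,u_n)\in P(x_0)$ such that $x_n\to x$ uniformly and
$$u_n\to u,\qquad L(\cdot,x_n(\cdot),u_n(\cdot))\to\hat L^{**}(\cdot,x(\cdot),u(\cdot)),$$
both weakly in $L^1$ and in the weak norm. In particular, $J(x_n,u_n)\to J_r(x,u)$.
\end{itemize}
\end{theorem}

\begin{proof}
(b) Take $\lambda$ from Proposition \ref{repr}. Under either hypothesis, Proposition \ref{approx} applies to $(x,\lambda)$ with $\xi_n=x_0$. The weak convergences follow from (Y1), and convergence in the weak norm then follows from (W).

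(a) Proposition \ref{repr} gives $\hat m_r\leq m_r$. Conversely, let $(x,\lambda)$ solve \eqref{PY} and put $u(t)=\int v\,\lambda(t)(dv)$. Then $(x,u)\in P_c$, and $J_r(x,u)\leq\hat m_r$ by \eqref{env}. So $(x,u)$ solves \eqref{PC}, and $m_r=\hat m_r\leq m$. Part (b), applied to this pair, gives $m\leq m_r$.
\end{proof}

By Remark \ref{contains}, Theorems \ref{thY} and \ref{thC} contain Theorems 3.8 and 4.1 of \cite{PRR}. We now state the case described in the introduction.

\begin{corollary}\label{cor}
Assume $H(A)$, $H(f)$, $H(U)$, $H(L)$, $H_0$, and let $f(t,x,\cdot)$ be affine and injective. Suppose that \eqref{OSL} holds on each ball with some $\ell\in L^1(T)$. Suppose also that, for a.a.\ $t\in T$, $G(t,\cdot)$ is $\omega$-continuous near every point, where $\omega$ satisfies \eqref{YW}.
\begin{itemize}
\item[(a)] If all the sets $U(t,x)$ are convex, then the conclusions of Theorems \ref{thY} and \ref{thC} hold.
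\item[(b)] The same is true if each $U(t,x)$ consists of the extreme points of its convex hull.
\item[(c)] If $L$ is concave in the control, then the conclusions of Theorem \ref{thC} hold with no further condition on $U$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\rho(r)=\min\{r,1\}$. Then $H_1$ holds by Proposition \ref{test}(a). An injective affine map preserves convexity and extreme points. So Proposition \ref{lift} gives $H_2$ in cases (a) and (b), and $H_2'$ in case (c).
\end{proof}

\section{Optimality of the hypotheses}

In this section $A=0$, $k=N$, $M=3$, $f(t,x,u)=-u$ and $x_0=0$, so the system is
$$x'=u\in U(x),\qquad x(0)=0.$$
Subscripts $1,2,3$ now denote coordinates. Let $\omega$ be a modulus with $\int_0^1ds/\omega(s)<\infty$, extended by zero to negative arguments. Define $\Gamma:\RR\to[0,\infty)$ by
$$\Gamma(z)=0\ \text{ for }z\leq0,\qquad\int_0^{\Gamma(z)}\frac{ds}{\omega(s)}=z\ \text{ for }z>0,$$
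and put $\gamma=\omega\circ\Gamma$. Then $\Gamma\in C^1(\RR)$ and $\Gamma'=\gamma$. The function $\gamma$ is nondecreasing, takes values in $[0,1]$, and is positive exactly on $(0,\infty)$.

For $x\in\RR^3$, let $U_\omega(x)$ consist of the eight points
\begin{equation}\label{eight}
\big(\pm1,0,\omega(\Gamma(x_3)\pm x_1)\big),\quad\big(0,\pm1,-\gamma(x_3)\big),\quad(\pm1,0,2),\quad(0,\pm1,2),
\end{equation}
where the two signs in the first expression agree. There are two distinct points above each vertex of the square $|u_1|+|u_2|\leq1$. Hence all eight are extreme points of $\conv U_\omega(x)$.

\begin{prop}\label{diss}
For all $x,y\in\RR^3$ we have $h(U_\omega(x),U_\omega(y))\leq2\omega(|x-y|)$. Moreover, for every $u\in\conv U_\omega(x)$ there is $v\in U_\omega(y)$ with $(y-x,v-u)\leq0$.
\end{prop}

\begin{proof}
The first assertion holds because $\omega$ is subadditive and $\Gamma$ is $1$-Lipschitz. For the second, it suffices to show that, for all $x,p\in\RR^3$, the continuous function
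$$\phi(s)=\min\{(p,v):v\in U_\omega(x+sp)\}$$
is nonincreasing on $\RR$. One then takes $p=y-x$ and uses $\phi(1)\leq\phi(0)\leq(p,u)$.

If $p_3\leq0$, then $\phi(s)=2p_3-\max\{|p_1|,|p_2|\}$ is constant. Let $p_3>0$. By scaling we may take $p_3=1$. By the symmetry $(x_1,u_1)\mapsto(-x_1,-u_1)$, we may also take $p_1=-q\leq0$. The four points at height $2$ can be ignored in the minimum. So can the remaining point with $v_1=-1$, since it gives a nonnegative value. Thus $\phi=\min\{\phi_1,\phi_2\}$, where
$$\phi_1(s)=-q+\omega\big(\Gamma(x_3+s)+x_1-qs\big),\qquad\phi_2(s)=-|p_2|-\gamma(x_3+s).$$
The function $\phi_2$ is nonincreasing. On the interval where $\gamma(x_3+s)\leq q$, the argument of $\omega$ in $\phi_1$ has derivative $\gamma(x_3+s)-q\leq0$, so $\phi_1$ is nonincreasing too. On the interval where $\gamma(x_3+s)\geq q$, we have $\phi_2\leq-q\leq\phi_1$, so $\phi=\phi_2$. These two closed intervals, one of which may be empty, cover $\RR$.
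\end{proof}

The next estimate shows that, when \eqref{YW} fails, a control with $|u_1|$ close to $1$ drives $x_3$ away from zero, however fast it oscillates.

\begin{prop}\label{escape}
Suppose that $\int_0^1\omega(s)^{-2}ds<\infty$. Then
$$\Psi(z)=\int_0^z\frac{dr}{\gamma(r)}=\int_0^{\Gamma(z)}\frac{ds}{\omega(s)^2}$$
is an increasing bijection of $[0,\infty)$. Every solution of $x'=u\in\conv U_\omega(x)$, $x(0)=0$, satisfies $x_3\geq0$ and
\begin{equation}\label{lower}
\Psi(x_3(t))\geq\frac t2-\frac32\int_0^t(1-|u_1|)\,ds\quad\text{for all }t\in T.
\end{equation}
\end{prop}

\begin{proof}
Since $\omega\leq1$, the function $\Gamma$ is defined. The substitution $s=\Gamma(r)$ shows that the two expressions for $\Psi$ agree. So $\Psi$ is finite, continuous and strictly increasing, and $\Psi(z)\geq z$.

Write $u\in\conv U_\omega(x)$ as a convex combination of the points \eqref{eight}. The points with first coordinate $\pm1$ have total weight at least $u_1^\pm$. Those with first coordinate $0$ have total weight at most $1-|u_1|$. Therefore
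$$u_3\geq u_1^+\omega(\Gamma(x_3)+x_1)+u_1^-\omega(\Gamma(x_3)-x_1)-(1-|u_1|)\gamma(x_3).$$
Along a solution, put $\kappa=|u_1|\chi_{\{u_1x_1>0\}}$. We obtain
\begin{equation}\label{x3}
x_3'\geq\kappa\,\omega(\Gamma(x_3)+|x_1|)-(1-|u_1|)\gamma(x_3)\quad\text{a.e. on }T.
\end{equation}
In particular $x_3'\geq0$ a.e.\ on $\{x_3<0\}$, and so $x_3\geq0$.

We use twice the fact that the derivative of an absolutely continuous function vanishes a.e.\ on its zero set. First, $x_3'=0$ a.e.\ on $\{x_3=0\}$. There \eqref{x3} gives $\kappa\,\omega(|x_1|)=0$, and hence
\begin{equation}\label{ka1}
\kappa=0\quad\text{a.e. on }\{x_3=0\}.
\end{equation}
Second, $u_1=0$ a.e.\ on $\{x_1=0\}$. So $2\kappa=|u_1|+\frac d{dt}|x_1|$ a.e., and since $x_1(0)=0$,
\begin{equation}\label{ka2}
\int_0^t\kappa\,ds\geq\frac12\int_0^t|u_1|\,ds.
\end{equation}

Let $\varepsilon>0$. Dividing \eqref{x3} by $\gamma(x_3)+\varepsilon$ and integrating, we get
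$$\Psi(x_3(t))\geq\int_0^{x_3(t)}\frac{dr}{\gamma(r)+\varepsilon}\geq\int_0^t\frac{\kappa\,\gamma(x_3)}{\gamma(x_3)+\varepsilon}\,ds-\int_0^t(1-|u_1|)\,ds.$$
By \eqref{ka1}, the first integral on the right tends to $\int_0^t\kappa\,ds$ as $\varepsilon\to0^+$. Now \eqref{ka2} yields \eqref{lower}.
\end{proof}

\begin{theorem}\label{thsharp}
Let $\omega$ be any modulus with $\int_0^1\omega(s)^{-2}ds<\infty$, and let $b>0$. Consider \eqref{P} in $\RR^3$ with
$$A=0,\qquad f(t,x,u)=-u,\qquad x_0=0,\qquad L(t,x,u)=1-u_1^2+x_3^2,$$
and with $U=U_\omega$ or $U=\conv U_\omega$. Apart from \eqref{YW}, all the assumptions of Corollary \ref{cor} hold, with $\ell=0$. The first choice of $U$ falls under cases {\rm(b)} and {\rm(c)}, and the second under cases {\rm(a)} and {\rm(c)}. For both choices,
$$m_r=\hat m_r=0<m.$$
Consequently, each of the three assertions of Corollary \ref{cor} is valid for a given modulus $\omega$, in all dimensions, if and only if $\omega$ satisfies \eqref{YW}.
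\end{theorem}

\begin{proof}
The assumptions follow from Proposition \ref{diss}, since taking convex hulls does not increase the Hausdorff distance. We have $L\geq0$ on $\conv U_\omega(x)$, so both relaxed values are nonnegative. The points $(\pm1,0,0)$ belong to $U_\omega(0)$. The measure $\frac12(\delta_{(1,0,0)}+\delta_{(-1,0,0)})$ keeps the state at $0$ and has zero cost. Hence $\hat m_r=0$, and $m_r=0$ by \eqref{env}.

Let $(x,u)\in P(0)$ and suppose that $J(x,u)\leq b/12$. Since $1-|u_1|\leq1-u_1^2$, inequality \eqref{lower} gives $\Psi(x_3(t))\geq b/4-b/8=b/8$ for $t\geq b/2$. Then $J(x,u)\geq\int_{b/2}^bx_3^2\,dt\geq\frac b2\big(\Psi^{-1}(b/8)\big)^2$. We conclude that
\[
m\geq\min\Big\{\frac b{12},\ \frac b2\big(\Psi^{-1}(b/8)\big)^2\Big\}>0.\qedhere
\]
\end{proof}

\begin{remark}
With convex control sets, the gap already occurs in the plane. Indeed, $U_\omega$ does not depend on $x_2$, so we may project $\conv U_\omega$ onto the first and third coordinates. Proposition \ref{diss} persists (take $y_2=x_2$), and the lower bound for $m$ involves only these two coordinates.
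\end{remark}

\begin{remark}\label{notMOSL}
The same family shows that Corollary \ref{cor} goes beyond the calm case. Let $\omega(s)=\min\{s^\alpha,1\}$ with $1/2\leq\alpha<1$. Corollary \ref{cor}(b) applies to $U_\omega$, for every maximal monotone $A$ and every integrand $L$. Take $x=0$, $u=(1,0,0)$ and $y=(s,0,s)$ with $s>0$ small. The only point of $U_\omega(y)$ near $u$ is $v=(1,0,\omega(\Gamma(s)+s))$, and $(y-x,v-u)\geq s^{1+\alpha}$. Thus $u$ is not calm for any modulus $\rho$ satisfying Osgood's condition. In particular, $U_\omega$ satisfies neither the hypotheses of \cite{PRR} nor the modified one-sided Lipschitz condition of \cite{DFM}.
\end{remark}

Finally, we show that some restriction on the control sets or on the cost is needed in Corollary \ref{cor}. The example is a variant of that of Pli\'s \cite{Plis}.

\begin{prop}\label{flat}
Let $\omega$ be a modulus with $\int_0^1ds/\omega(s)<\infty$. For $x\in\RR^2$, put
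$$U(x)=\big(\{-1,1\}\times\{0,1\}\big)\cup\big\{\big(\pm\tfrac12,\omega(|x_1|+|x_2|)\big)\big\},\qquad L(t,x,u)=\tfrac13(4u_1^2-1)+x_2^2.$$
Then $h(U(x),U(y))\leq2\omega(|x-y|)$, the map $\conv U$ is constant, and \eqref{OSL} holds with $\ell=0$. Nevertheless, $m_r=\hat m_r=0<m$.
\end{prop}

\begin{proof}
The continuity estimate follows from the subadditivity of $\omega$. The convex hull is $[-1,1]\times[0,1]$, and its vertices always belong to $U(x)$, which gives \eqref{OSL}. We have $L\geq0$ on $U(x)$. The average of the Dirac measures at $(\pm\frac12,0)$ shows that both relaxed values vanish.

Let $(x,u)\in P(0)$, $J=J(x,u)$ and $E=\{t:|u_1(t)|=\frac12\}$. The measure of $T\setminus E$ is at most $J$. Also $x_2'\geq0$ a.e., and $x_2'=\omega(|x_1|+x_2)$ a.e.\ on $E$. Almost everywhere on $E\cap\{x_2=0\}$ we have $x_2'=0$, hence $x_1=0$, and hence $u_1=0$. So this set is null. Dividing $x_2'$ by $\omega(x_2)+\varepsilon$, integrating and letting $\varepsilon\to0^+$, we obtain $\int_0^{x_2(t)}ds/\omega(s)\geq t-J$. Thus $x_2(t)\geq\Gamma(t-J)$, and
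$$J\geq\int_0^b\Gamma(t-J)^2\,dt.$$
The right-hand side has a positive limit as $J\to0^+$. Therefore $m>0$.
\end{proof}

\end{document}
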